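# Minimax Rates for Multiple Function-on-Function Linear Regression and Root-$n$ Estimation of Rough Finite-Rank Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** The coefficient surfaces of a function-on-function linear model are usually estimated at the same slow rate $n^{-\kappa}$ as the slope in a model with a scalar response. We show that the attainable rate depends on one further quantity, the largest fraction $\delta$ of the variance of a signal component that cannot be recovered linearly from the response curve. For coefficients of finite rank, $\delta=0$ exactly when no nonzero signal curve lies in the reproducing kernel Hilbert space of the errors, however large the errors are. We consider fully observed curves and a fixed number of sub-Gaussian, noncollinear predictors, with either the predictors or the errors Gaussian. Under moment and polynomial decay conditions, the minimax squared $L_2$ error is of order $n^{-1}+\{(\delta+n^{-\nu})/n\}^{\kappa}$. Here $\nu>0$ describes the coefficients in the eigenbasis of the response, and is assumed smaller than the decay exponent of the response eigenvalues. For $\delta\le1/2$, the rate is attained adaptively by a canonical correlation estimator that keeps a quarter of all sample principal components of the response. When $\delta=0$ and $(1+\nu)\kappa>1$, a thresholded version is root-$n$ asymptotically Gaussian in $L_2$ and consistently selects predictors whose coefficients are $o(n^{-1/2})$.

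*Key words and phrases:* Canonical correlation, functional principal component analysis, minimax rate, reduced-rank regression, selection consistency.

## 1. Introduction

Function-on-function linear regression relates a response curve to one or more predictor curves through bivariate coefficient functions. Estimating these functions requires inverting a compact covariance operator, so the problem is ill-posed. Suppose that the predictor eigenvalues decay as $l^{-\alpha_2}$ and the regression coefficients as $l^{-\gamma_2}$. For a scalar response, Hall and Horowitz (2007) showed that the minimax squared error is of order
$$n^{-\kappa},\qquad \kappa=\frac{2\gamma_2-1}{\alpha_2+2\gamma_2}<1 .$$
Imaizumi and Kato (2018) obtained the same rate for a functional response, with no dependence on smoothness in the response argument. It remains the benchmark in recent work (Jiang, Liu and Sang (2026)). Minimax prediction rates are also nonparametric (Crambes and Mas (2013); Sun et al. (2018); Yan and Yao (2026)). Moreover, the usual spectral estimators have no nondegenerate limit law in norm (Cardot, Mas and Sarda (2007)).

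Cai, Xue and Cao (2022) studied several functional predictors. They combined functional principal component analysis (FPCA) with a group SCAD penalty, and proved selection consistency and the rate $n^{-(2\gamma_2-3/2)/(\alpha_2+2\gamma_2)}$. Two features of their work motivate ours. They measure smoothness in the eigenbasis of the response, which itself depends on the coefficients. Also, one of their simulated surfaces has rank one and is as rough in the response argument as their Ornstein–Uhlenbeck errors. A known curve of this kind can be separated from such errors exactly. We ask how much of this advantage survives when the coefficients and all covariance operators are unknown. The answer is determined by the decay of the coefficients in the eigenbasis of the response.

Our results assume a fixed number of fully observed predictors and the conditions of Section 3. These include Gaussianity of either the predictors or the errors, and, for the upper bounds, an upper limit on the exponent $\nu$.

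First, we determine the minimax rate
$$n^{-1}+\{(\delta+n^{-\nu})/n\}^{\kappa}$$
for every value $\delta\in[0,1]$ of the residual fraction defined in (2.3). The classical rate is the case $\delta=1$. Values $\delta<1$ force the coefficient operator to have finite rank. At $\delta=0$, the ill-posed part of the problem behaves as if the sample size were $n^{1+\nu}$.

Second, when $\delta=0$ and $(1+\nu)\kappa>1$, we obtain a central limit theorem in $L_2$ at the rate $n^{-1/2}$. The same estimator selects predictors below the root-$n$ scale. The inequality $(1+\nu)\kappa>1$ always holds for the exponents assumed by Cai, Xue and Cao (2022).

Third, we show that $\delta=0$ is a roughness condition and does not require small errors. For example, a finite-rank signal whose curves are as rough as the error curves has $\delta=0$ and $\nu=1$. With one predictor, nondegenerate Gaussian errors and coefficients of exact order $\gamma_2$, FPCA least squares cannot improve on $n^{-\kappa}$ in such models, whatever its truncation parameters.

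Several ideas come from earlier work. Exact separation of a rough signal from Gaussian noise goes back to Grenander (1950), and it explains near-perfect functional classification (Delaigle and Hall (2012); Berrendero, Cuevas and Torrecilla (2018)). Reduced-rank regression by canonical correlations is due to Anderson (1951). For vectors, its accuracy is known to improve as the correlations approach one (Anderson (1999); Ma and Li (2020)). Using a number of variables proportional to $n$ on one side resembles many-instrument asymptotics (Bekker (1994)). Canonical and low-rank methods for functional regression were developed by He et al. (2010) and Luo and Qi (2017). To our knowledge, the rate above, its lower bound and the resulting root-$n$ theory are new.

Section 2 introduces the model and the estimator, and Section 3 states the main results. Section 4 covers computation and tuning. Section 5 gives examples and the comparison with least squares. Section 6 concludes, and the proofs are in the Appendix.

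## 2. Model and Estimation Method

### 2.1. Function-on-function linear model

We observe $n$ independent copies $(Y_i,X_{i1},\ldots,X_{ip})$ of centered random functions satisfying
$$Y(t)=\sum_{j=1}^p\int_{\mathcal S}\beta_j(t,s)X_j(s)\,ds+\epsilon(t),\qquad t\in\mathcal T,\tag{2.1}$$
where $p$ is fixed and $\epsilon$ is independent of $X=(X_1,\ldots,X_p)$. Let $\mathbb H=L_2(\mathcal S)^p$ and $\mathbb G=L_2(\mathcal T)$. We write (2.1) as $Y=BX+\epsilon$, with $B=(B_1,\ldots,B_p):\mathbb H\to\mathbb G$.

The symbol $\|\cdot\|$ denotes the norm of a vector or function, or the operator norm. The Hilbert–Schmidt norm is $\|\cdot\|_2$, so $\|\beta\|^2=\sum_j\|\beta_j\|^2=\|B\|_2^2$. The operator $u\otimes v$ maps $x$ to $u\langle v,x\rangle$.

Let $\Gamma$, $\Gamma_j$, $C_Y$ and $\Sigma$ be the covariance operators of $X$, $X_j$, $Y$ and $\epsilon$. Denote the ordered eigenpairs of $C_Y$ by $(w_k,\phi_k)$ and those of $\Gamma_j$ by $(\rho_{jl},\psi_{jl})$. We expand
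$$\beta_j(t,s)=\sum_{k,l\ge1}b_{jkl}\,\phi_k(t)\psi_{jl}(s).\tag{2.2}$$

The *residual fraction* $\delta(\mathbb P)$ of the law $\mathbb P$ of $(X,Y)$ is the smallest $\delta\in[0,1]$ such that
$$\inf_{w\in\mathbb G}\mathbb E\{\langle v,BX\rangle-\langle w,Y\rangle\}^2\le\delta\,\mathbb E\langle v,BX\rangle^2\qquad\text{for all }v\in\mathbb G.\tag{2.3}$$
If $B$ has finite rank, $1-\delta(\mathbb P)$ is the smallest nonzero squared canonical correlation between $X$ and $Y$.

### 2.2. Estimation method

Define $\mathbf X:\mathbb H\to\mathbb R^n$ by $\mathbf Xv=n^{-1/2}(\sum_j\langle X_{ij},v_j\rangle)_{i\le n}$. Define $\mathbf Y$ and $\mathbf E$ in the same way from the responses and errors. Then $\mathbf Y=\mathbf XB^*+\mathbf E$, and the empirical covariance operators are $\hat\Gamma=\mathbf X^*\mathbf X$ and $\hat C_Y=\mathbf Y^*\mathbf Y$. Hats also mark empirical eigenpairs.

For a finite-dimensional subspace $\mathcal D\subset\mathbb H$, the least squares fit of $Y$ on $\{\langle d,X\rangle:d\in\mathcal D\}$ is
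$$\hat B(\mathcal D)=\mathbf Y^*\mathbf XA(A^*\hat\Gamma A)^{-1}A^*,\tag{2.4}$$
where $A$ is any linear bijection from a Euclidean space onto $\mathcal D$. Given a truncation level $m$ and a rank $r$, we proceed in three steps.

(a) Put $k_n=\lfloor n/4\rfloor$. Let $P_Y$ be the orthogonal projection of $\mathbb R^n$ onto the span of the score vectors $\mathbf Y\hat\phi_k$ with $\hat w_k>\hat w_{k_n+1}$. In the absence of ties, these are the first $k_n$ score vectors.

(b) Let $V_m=\prod_{j}\operatorname{span}(\hat\psi_{j1},\ldots,\hat\psi_{jm})\subset\mathbb H$. Let $\hat\mu_{m1}\ge\hat\mu_{m2}\ge\cdots$ be the generalized eigenvalues of the ratio
$$\|P_Y\mathbf Xd\|^2/\|\mathbf Xd\|^2,\qquad d\in V_m.$$
Let $\hat{\mathcal D}_m$ be the span of the first $r$ generalized eigenvectors.

(c) Set $\hat B=\hat B(\hat{\mathcal D}_m)$, with kernels $\hat\beta=(\hat\beta_1,\ldots,\hat\beta_p)$.

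For variable selection we use $\hat\beta_j^{\lambda}=\hat\beta_j\,I(\|\hat\beta_j\|>\lambda_n)$. Ties are broken by a rule depending only on the empirical covariance and cross-covariance operators. If a required quantity is undefined, we set $\hat\beta=0$.

Step (b) rests on a simple contrast. If $\langle d,X\rangle$ is nearly a linear functional of $Y$, then $\mathbf Xd$ lies almost entirely in the range of $P_Y$. An irrelevant direction has only about a quarter of its squared length there. The individual eigenfunctions $\hat\phi_k$ need not be consistent.

## 3. Asymptotic Properties

Fix $C_0>1$ and exponents $\alpha_1,\alpha_2>1$, $\gamma_1>(\alpha_1+1)/2$ and $\gamma_2>1$. We use the following conditions.

(C1) For all $v$ and $w$, $\mathbb E e^{\langle v,X\rangle}\le e^{C_0\langle v,\Gamma v\rangle}$ and $\mathbb E\langle w,\epsilon\rangle^4\le C_0\langle w,\Sigma w\rangle^2$. At least one of $X$ and $\epsilon$ is Gaussian.

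(C2) The eigenfunction systems are complete. For all $j,k,l$, both $k^{\alpha_1}w_k$ and $l^{\alpha_2}\rho_{jl}$ lie in $[C_0^{-1},C_0]$.

(C3) For all $j$ and $K\ge1$,
$$\sum_{k\ge K}\sum_{l\ge 1}b_{jkl}^2\le C_0K^{1-2\gamma_1},\qquad\sum_{l\ge K}\sum_{k\ge1}b_{jkl}^2\le C_0K^{1-2\gamma_2}.$$

(C4) $\Gamma\succeq C_0^{-1}\operatorname{diag}(\Gamma_1,\ldots,\Gamma_p)$.

Conditions (C2)–(C4) follow from conditions (C2), (C3) and (C6) of Cai, Xue and Cao (2022), and they require no eigenvalue spacings. Condition (C1) is stronger than their moment condition.

Let $\mathcal P(\delta)$ be the set of laws satisfying (2.1) and (C1)–(C4), with $B\ne0$ and $\delta(\mathbb P)\le\delta$. Put
$$\nu=2\gamma_1-\alpha_1-1>0,\qquad R_n(\delta)=\Big(\frac{\delta+n^{-\nu}}{n}\Big)^{\kappa}.$$
Unless a fixed law is being discussed, positive constants $c$, $C$ and $L_0$ depend only on $p$, $C_0$ and the exponents. Throughout, $\hat\beta$ uses the data-driven values $\hat r$ and $\hat m$ of Section 4.2, which involve one constant $L$.

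**Theorem 1.** *Suppose that $\nu<\alpha_1$. There is a constant $L_0$ such that, for each fixed $L\ge L_0$, uniformly over $0\le\delta\le1/2$ and $\mathbb P\in\mathcal P(\delta)$, we have $\Pr(\hat r=\operatorname{rank}B)\to1$ and*
$$\|\hat\beta-\beta\|^2=O_p\{n^{-1}+R_n(\delta)\}.$$
*For $1/2<\delta\le1$, the same error bound holds uniformly for $\hat B(V_m)$, where $m$ is a power of two of order $n^{1/(\alpha_2+2\gamma_2)}$.*

**Theorem 2.** *Suppose that $C_0$ is sufficiently large in terms of the exponents. For all large $n$ and all $\delta\in[0,1]$,*
$$\inf_{\bar\beta}\sup_{\mathbb P\in\mathcal P(\delta)}\Pr\big[\|\bar\beta-\beta\|^2\ge c\{n^{-1}+R_n(\delta)\}\big]\ge\tfrac18,$$
*where the infimum is over all estimators.*

Let $\tilde\beta$ be the kernel of the oracle estimator $\tilde B=\hat B(\operatorname{ran}B^*)$. This oracle knows which predictors are relevant and also which finitely many linear functionals of them enter the model. It therefore faces no inverse problem.

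**Theorem 3.** *Suppose that $\nu<\alpha_1$ and $(1+\nu)\kappa>1$. Take $L=\log n$ and $\lambda_n=n^{-1/2}/\log n$. Then (a) and (b) hold uniformly over $\mathcal P(0)$, and (c) holds for each fixed $\mathbb P\in\mathcal P(0)$.*

(a) (Selection consistency) *With probability tending to one, $\hat\beta_j^\lambda=0$ whenever $\beta_j=0$, and $\hat\beta_j^\lambda\ne0$ whenever $\|\beta_j\|\ge2\lambda_n$.*

(b) (Oracle property) $\|\hat\beta^\lambda-\tilde\beta\|=o_p(n^{-1/2})$.

(c) (Asymptotic normality) *Let $d_1,\ldots,d_r$ be a basis of $\operatorname{ran}B^*$ with $\langle d_q,\Gamma d_{q'}\rangle=I(q=q')$. In $L_2(\mathcal T\times\mathcal S)^p$,*
$$n^{1/2}(\hat\beta^\lambda-\beta)\ \xrightarrow{d}\ \sum_{q=1}^rG_q(t)\,d_q(s),$$
*where $G_1,\ldots,G_r$ are independent centered Gaussian elements with covariance $\Sigma$.*

**Remark 1.** The inequality $(1+\nu)\kappa>1$ is equivalent to $\nu(2\gamma_2-1)>\alpha_2+1$. Cai, Xue and Cao (2022) assume $\gamma_1>\alpha_1/2+1$ and $\gamma_2>\alpha_2/2+1$, that is, $\nu>1$ and $2\gamma_2-1>\alpha_2+1$. Lowering $\gamma_1$ enlarges the class, so for the upper bounds we may take $1<\nu<\alpha_1$. For their exponents, the minimax rate over $\mathcal P(\delta)$ is therefore $n^{-1}+(\delta/n)^\kappa$, and Theorem 3 always applies at $\delta=0$.

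**Remark 2.** Part (b) needs no lower bound on the nonzero $\|\beta_j\|$. In regular parametric models, consistent selection is incompatible with such uniformity (Leeb and Pötscher (2008)). It is possible here because $\operatorname{ran}B^*$, which determines the relevant predictors, is estimated faster than $n^{-1/2}$.

## 4. Computation and Tuning Parameters Selection

### 4.1. Computation

The score vectors are eigenvectors of the $n\times n$ Gram matrices of the response and of each predictor. Orthonormalize the retained response scores and the $pm$ predictor scores, and form the matrix of inner products between the two sets. Its squared singular values are the $\hat\mu_{mq}$, and its singular vectors on the predictor side give $\hat{\mathcal D}_m$. Step (c) is an ordinary regression on $r$ scalar covariates.

### 4.2. Tuning parameters selection

Let $\mathcal M$ be the set of powers of two in $[\log n,\,n/\log n]$, and let $M=\max\mathcal M$. We take
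$$\hat r=\#\{q:\hat\mu_{Mq}>1/3\}.$$
With this rank, let $\hat N_m$ be the orthogonal projection of $\mathbb H$ onto $\hat{\mathcal D}_m$. We choose $m$ by the comparison principle of Goldenshluger and Lepski (2011). Define
$$\hat s_m=\Big\{\frac{m(1-\hat\mu_{m\hat r})}{n\min_j\hat\rho_{jm}}\Big\}^{1/2},\qquad T(m)=\max_{m'\in\mathcal M,\ m'\ge m}\big(\|\hat N_{m'}-\hat N_m\|-L\hat s_{m'}\big)_+ ,$$
and let $\hat m$ minimize $T(m)+L\hat s_m$ over $\mathcal M$.

These rules use neither $\delta$ nor the exponents. The choice $L=\log n$ also avoids knowledge of $L_0$, and multiplies the bound of Theorem 1 by at most $(\log n)^2$.

## 5. Examples and Comparison with Least Squares

We first express our conditions through the error covariance. Recall that $\operatorname{ran}\Sigma^{1/2}$ is the reproducing kernel Hilbert space of the errors.

**Proposition 1.** *Let $B\neq0$ have finite rank, and let $\Gamma$ be injective.*

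(a) *$\delta(\mathbb P)=0$ if and only if $\operatorname{ran}B\cap\operatorname{ran}\Sigma^{1/2}=\{0\}$.*

(b) *Let $\{e_k\}$ be an orthonormal basis of $\mathbb G$, and put $\Sigma_0=\sum_kk^{-\alpha_1}e_k\otimes e_k$. Suppose that $c\Sigma_0\preceq\Sigma\preceq C\Sigma_0$ and that, for some $\nu>0$ and all large $K$,*
$$\sum_{k\le K}k^{\alpha_1}\langle u,e_k\rangle^2\ge cK^{\nu}\|u\|^2\qquad\text{for all }u\in\operatorname{ran}B.\tag{5.1}$$
*Then $\delta(\mathbb P)=0$ and $\nu<\alpha_1$. For a suitable $C_0$, the response part of (C2) and the first inequality in (C3) hold with $\gamma_1=(\alpha_1+1+\nu)/2$.*

Thus, the rougher the signal is relative to the errors, the faster the guaranteed decay of its coefficients in the eigenbasis of the response.

**Example 1.** Let the errors be Gaussian, with an injective covariance whose eigenvalues are of order $k^{-\alpha_1}$. Let $B=\sum_{q\le r}u_q\otimes d_q$, where $u_1,\ldots,u_r$ are drawn independently from the error distribution and then held fixed. Suppose that the predictors satisfy (C1), (C2) and (C4), and that the second inequality in (C3) holds. By the law of large numbers, (5.1) holds almost surely with $\nu=1$. Theorem 1 then gives the rate $n^{-1}+n^{-2\kappa}$, and Theorem 3 applies when $\gamma_2>\alpha_2/2+1$.

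**Example 2.** Consider the second surface in the simulations of Cai, Xue and Cao (2022). We take it alone and continue their series beyond 50 terms:
$$\beta(t,s)=2\sum_{k,l\ge1}(-1)^{k+l}k^{-1}l^{-2}e_k(t)e_l(s).$$
Here $\{e_k\}$ is the cosine basis on $[0,1]$, and the Gaussian predictor has eigenpairs $(16(2l-1)^{-2},e_l)$. Their correlated errors are Ornstein–Uhlenbeck processes. The reproducing kernel norm of such a process is equivalent to the first-order Sobolev norm, and hence to $(\sum_kk^2\langle u,e_k\rangle^2)^{1/2}$. Proposition 1(b) therefore applies with $\alpha_1=2$ and $\nu=1$. Since $\alpha_2=\gamma_2=2$, we have $\kappa=1/2$, and Theorem 1 gives $\|\hat\beta-\beta\|^2=O_p(n^{-1})$.

Now let $\hat\Phi_k$ be the projection onto $\operatorname{span}(\hat\phi_1,\ldots,\hat\phi_k)$. The doubly truncated least squares estimator, to which Cai, Xue and Cao (2022) add their penalty, is $\check B_{km}=\hat\Phi_k\hat B(V_m)$.

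**Proposition 2.** *Let $p=1$, and fix $\mathbb P\in\mathcal P(1)$ with Gaussian errors and injective $\Sigma$. Suppose that $\sum_{l\ge K}\sum_kb_{1kl}^2\ge cK^{1-2\gamma_2}$ for all $K$. Then, for some $c'>0$,*
$$\Pr\Big(\inf_{k,m\ge1}\|\check B_{km}-B\|_2^2\ge c'n^{-\kappa}\Big)\to1,$$
*where the infimum is over all pairs for which $\check B_{km}$ is defined.*

In Example 2, the best truncation of least squares thus has squared error at least of order $n^{-1/2}$, compared with $n^{-1}$ for $\hat\beta$.

## 6. Conclusion

Under (C1)–(C4) with $\nu<\alpha_1$, we have determined the minimax rate of function-on-function regression as a function of the residual fraction. When a finite-rank signal is rough relative to the errors, response components that explain almost no variance carry enough information to change the rate. For suitable exponents, they remove the ill-posedness altogether.

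The fast rates require the whole signal to have a small residual fraction. We have not treated operators that add a smooth or infinite-rank part to a rough one. The curves are assumed to be fully observed, and discrete noisy sampling should limit the gain. Other open cases are a diverging number of predictors, and models in which neither the predictors nor the errors are Gaussian.

## Appendix

### A. Proofs of Theorems 1 and 3

All stochastic orders in this section are uniform over the class considered, and $n$ is large. Write
$$\tau_n^2=\delta+n^{-\nu},\qquad\eta_m=(m/n)^{1/2},\qquad a_m=m^{1/2-\gamma_2}+n^{-1/2}m^{-(\alpha_2-1)/4}.$$
Both $\eta_m$ and $a_m$ tend to zero uniformly on $\mathcal M$, and $a_m$ decreases in $m$. We use three standard facts.

(F1) (Koltchinskii and Lounici (2017, Theorem 9).) Let a centered Hilbert-valued variable satisfy the sub-Gaussian bound in (C1), with covariance $S$. If $\|S\|\le1$, $\operatorname{tr}S\le x$ and $1\le x\le n$, then its empirical covariance satisfies $\|\hat S-S\|\le C(x/n)^{1/2}$ with probability at least $1-e^{-x}$.

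(F2) (Vershynin (2018, Sections 4.2, 4.4 and 5.1).) An $\ell$-Lipschitz function of a uniform unit vector in $\mathbb R^N$ deviates from its mean by more than $\ell x$ with probability at most $2e^{-cNx^2}$. The unit sphere of $\mathbb R^N$ has a $1/4$-net of size at most $9^N$. The norm of a quadratic or bilinear form is at most twice its maximum absolute value over such nets.

(F3) Orthogonal projections $N,N'$ of equal finite rank satisfy $\|N-N'\|=\|(I-N')N\|$.

Lemmas 1, 3, 4 and 5 assume that $\mathbb P\in\mathcal P(\delta)$, $\delta\le1/2$ and $\nu<\alpha_1$.

**Lemma 1.** *The operator $B$ has rank $r\le C$. It factors as $B=UD^*$, where $U:\mathbb R^r\to\mathbb G$ and $D:\mathbb R^r\to\mathbb H$ satisfy*
$$D^*\Gamma D=I,\qquad cI\preceq U^*U\preceq CI,\qquad cI\preceq D^*D\preceq CI.$$
*Moreover, there is $W:\mathbb R^r\to\mathbb G$ with $\|W\|_2^2\le Cn^{\alpha_1-\nu}$ and $\operatorname{cov}(D^*X-W^*Y)\preceq(\delta+Cn^{-\nu})I$.*

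**Proof of Lemma 1.** Let $\mathcal F$ be the closed span of the random variables $\langle v,BX\rangle$. The variables $\zeta_k=w_k^{-1/2}\langle\phi_k,Y\rangle$ are orthonormal. The projection of $\zeta_k$ onto $\mathcal F$ is $w_k^{-1/2}\langle\phi_k,BX\rangle$, and its variance $v_k$ is at most $Ck^{\alpha_1}\|B^*\phi_k\|^2$. Summing (C3) over dyadic blocks gives
$$\sum_{k\ge K}v_k\le CK^{-\nu},\qquad\sum_{k\le n}v_k/w_k\le Cn^{\alpha_1-\nu},\tag{A.1}$$
where the second bound uses $\nu<\alpha_1$.

By (2.3), every $f\in\mathcal F$ of unit variance satisfies $\sum_k(\mathbb Ef\zeta_k)^2\ge1-\delta$. Summing over an orthonormal basis of $\mathcal F$ gives $(1-\delta)\dim\mathcal F\le\sum_kv_k\le C$. Since $\Gamma$ is injective by (C2) and (C4), $r=\operatorname{rank}B=\dim\mathcal F\le C$.

Choose $D$ with range $\operatorname{ran}B^*$ and $D^*\Gamma D=I$, and define $U$ by $B=UD^*$. The vectors $c_k=\mathbb E(\zeta_kD^*X)=w_k^{-1/2}U^*\phi_k$ satisfy
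$$\|c_k\|^2=v_k,\qquad(1-\delta)I\preceq\sum_kc_kc_k^T\preceq I.$$
By (A.1), $\sum_{k\le K_0}c_kc_k^T\succeq I/4$ for a constant $K_0$. Hence $U^*U=\sum_kw_kc_kc_k^T$ lies between $(w_{K_0}/4)I$ and $w_1I$. The bounds on $D^*D$ follow from $D^*\Gamma D=I$ and
$$D=B^*U(U^*U)^{-1}.\tag{A.2}$$
Finally, take $W=\sum_{k\le n}w_k^{-1/2}\phi_k\otimes c_k$. Then $\operatorname{cov}(D^*X-W^*Y)=I-\sum_{k\le n}c_kc_k^T$, and (A.1) gives both remaining claims. ∎

Let $\hat\Pi_m$ be the orthogonal projection of $\mathbb H$ onto $V_m$.

**Lemma 2.** *Uniformly over $\mathcal P(1)$, with probability tending to one, the following hold for all $m\in\mathcal M$.*

(a) *$cm^{-\alpha_2}\le\hat\rho_{j,m+1}\le\hat\rho_{jm}\le Cm^{-\alpha_2}$ for all $j$, and $\|\mathbf Xv\|^2\ge cm^{-\alpha_2}\|v\|^2$ for all $v\in V_m$.*

(b) *$\|(I-\hat\Pi_m)B^*\|_2\le Ca_m$ and $\|\mathbf X(I-\hat\Pi_m)B^*\|_2\le Cm^{-\alpha_2/2}a_m$.*

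**Proof of Lemma 2.** Put $t=m^{-\alpha_2}$. Since $\Gamma\preceq p\operatorname{diag}(\Gamma_1,\ldots,\Gamma_p)$, we have $\operatorname{tr}\{\Gamma(\Gamma+t)^{-1}\}\le Cm$. Apply (F1) to $(\Gamma+t)^{-1/2}X$ and take a union bound over $\mathcal M$. With probability $1-O(n^{-1})$,
$$|\langle u,(\hat\Gamma-\Gamma)v\rangle|\le C\eta_m\|(\Gamma+t)^{1/2}u\|\,\|(\Gamma+t)^{1/2}v\|\tag{A.3}$$
for all $u,v$ and all $m\in\mathcal M$. Restricting $u$ and $v$ to one coordinate gives the same bound for each $\Gamma_j$.

The min–max principle now gives the eigenvalue bounds in (a). For $v\in V_m$, apply (A.3), then (C4), then (A.3) again:
$$\langle v,\hat\Gamma v\rangle\ge c\sum_j\langle v_j,\hat\Gamma_jv_j\rangle-C\eta_mt\|v\|^2\ge c't\|v\|^2 .$$

For (b), fix $j$, and let $R$ be the projection onto the orthogonal complement of $\hat\psi_{j1},\ldots,\hat\psi_{jm}$. Take $l_0=\lfloor c_1m\rfloor$, where the constant $c_1\le 1$ is so small that $\rho_{jl_0}\ge2\hat\rho_{j,m+1}$. Let $\Pi$ project onto the span of $\{\psi_{jl}:l\le l_0\}$, and let $\Pi_i$ project onto the part with $2^i\le l<2^{i+1}$. We have
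$$R\Pi_i\Gamma_j=(\hat\Gamma_jR)R\Pi_i-R(\hat\Gamma_j-\Gamma_j)\Pi_i .$$
On the range of $\Pi_i$, the eigenvalues of $\Gamma_j$ are of order $2^{-i\alpha_2}$ and are at least $2\|\hat\Gamma_jR\|$. Hence
$$\|R\Pi_i\|\le C2^{i\alpha_2}\|R(\hat\Gamma_j-\Gamma_j)\Pi_i\|\le C\eta_m(2^i/m)^{\alpha_2/2}.$$
The last step uses (A.3) and $\|(\Gamma_j+t)^{1/2}R\|^2\le2(\hat\rho_{j,m+1}+t)\le Ct$. By (C3),
$$\|R\Pi B_j^*\|_2\le C\eta_m\sum_{2^i\le m}(2^i/m)^{\alpha_2/2}2^{i(1/2-\gamma_2)}\le C\eta_m\big(m^{1/2-\gamma_2}+m^{-\alpha_2/2}\log m\big).\tag{A.4}$$
This is at most $Ca_m$, and so is $\|(I-\Pi)B_j^*\|_2$. The first claim follows. The second follows because $\|\mathbf X(I-\hat\Pi_m)\|\le\sum_j\hat\rho_{j,m+1}^{1/2}$. ∎

Let $F=\mathbf XD$, an $n\times r$ matrix, and let $P_F$ be the projection onto its column space. By Chebyshev's inequality, $F^TF=I+O_p(n^{-1/2})$. Put $\hat\tau=\|(I-P_Y)P_F\|$.

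**Lemma 3.** *We have $\hat\tau=O_p(\tau_n)$ and $\hat\tau^2\le\delta+o_p(1)$.*

**Proof of Lemma 3.** With $W$ as in Lemma 1,
$$\|(I-P_Y)F\|\le\|F-\mathbf YW\|+\hat w_{k_n+1}^{1/2}\|W\| .$$
Ky Fan's maximum principle gives
$$\frac{k_n}{2}\,\hat w_{k_n+1}\le\sum_{k>k_n/2}\hat w_k\le\sum_{k>k_n/2}\langle\phi_k,\hat C_Y\phi_k\rangle .$$
The right side has expectation at most $Cn^{1-\alpha_1}$. Thus $\hat w_{k_n+1}\|W\|^2=O_p(n^{-\nu})$.

Next, $\|F-\mathbf YW\|^2$ is the norm of the empirical second moment matrix of
$$D^*X-W^*Y=(I-W^*U)D^*X-W^*\epsilon.$$
Linear functionals of this vector have bounded kurtosis, by (C1) and independence. Chebyshev's inequality and Lemma 1 give $\|F-\mathbf YW\|^2\le\delta+Cn^{-\nu}+O_p(n^{-1/2}\tau_n^2)$. Both claims now follow from $F^TF=I+o_p(1)$. ∎

Using randomness independent of the data, draw $O$ from the Haar distribution on the orthogonal matrices that fix the columns of $F$. Put $\mathcal L_m=(I-P_F)\mathbf XV_m$, a space of dimension at most $pm$.

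**Lemma 4.** *Replacing $\mathbf Y$ by $O\mathbf Y$ changes neither $\hat\tau$ nor the joint law of $(\mathbf X^*\mathbf X,\mathbf X^*\mathbf Y,\mathbf Y^*\mathbf Y)$. After this replacement, with probability tending to one,*
$$\langle z,P_Yz\rangle\le\tfrac14+C\eta_m,\qquad|\langle z,P_Yy\rangle|\le C\hat\tau\eta_m\tag{A.5}$$
*for all $m\in\mathcal M$ and all unit vectors $z\in\mathcal L_m$ and $y\in\operatorname{ran}F$.*

**Proof of Lemma 4.** We have $O\mathbf Y=FU^*+O\mathbf E$. If $\epsilon$ is Gaussian, then $(\mathbf X,O\mathbf E)$ has the same law as $(\mathbf X,\mathbf E)$.

If $X$ is Gaussian, then $X-\Gamma DD^*X$ is Gaussian and independent of $(D^*X,\epsilon)$. Hence $(O^T\mathbf X,\mathbf Y)$ has the same law as $(\mathbf X,\mathbf Y)$. The pairs $(O^T\mathbf X,\mathbf Y)$ and $(\mathbf X,O\mathbf Y)$ give the same three operators, which proves the invariance in this case too.

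If $P^0$ is the original response projection, the new one is $P_Y=OP^0O^T$. Thus $\hat\tau$ is unchanged. Condition on the original data, and fix $z$ and $y$. The vector $x=O^Tz$ is uniform on the unit sphere of $(\operatorname{ran}F)^\perp$.

The quantity $\langle z,P_Yz\rangle=\langle x,P^0x\rangle$ is $2$-Lipschitz in $x$. Its mean $\bar\mu$ is at most $k_n/(n-r)$ and does not depend on $z$. The quantity $\langle z,P_Yy\rangle=-\langle x,(I-P^0)y\rangle$ is $\hat\tau$-Lipschitz in $x$, with mean zero.

Apply (F2) to the forms $\langle z,(P_Y-\bar\mu I)z\rangle$ and $\langle z,P_Yy\rangle$. Each requires at most $9^{pm+r}$ net points. For large $C$, (A.5) fails at a given $m$ with probability at most $e^{-m}$. A union bound over $\mathcal M$ completes the proof. ∎

Let $N$ be the orthogonal projection of $\mathbb H$ onto $\operatorname{ran}B^*$.

**Lemma 5.** *There are constants $L_0\ge1$ and $c>0$ such that, for $L_0\le L\le\log n$, we have $\Pr(\hat r=r)\to1$ and*
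$$\|\hat N_{\hat m}-N\|=O_p(L\varepsilon_n),\qquad\varepsilon_n=R_n(\delta)^{1/2}+n^{-1/2-c}.$$

**Proof of Lemma 5.** The statistics $\hat r$ and $\hat N_{\hat m}$ are functions of the three operators in Lemma 4, so we may replace $\mathbf Y$ by $O\mathbf Y$. We work on the event where Lemma 2 and (A.5) hold, $\hat\tau^2\le0.55$, and $I/2\preceq F^TF\preceq2I$. Its probability tends to one.

Fix $m\in\mathcal M$, and let $P_m$ project onto $\mathbf XV_m$. The $\hat\mu_{mq}$ are the eigenvalues of $P_mP_Y$ on that space. Write the two bounds in (A.5) as $\mu_0$ and $\sigma=C\hat\tau\eta_m$, and note that $\mu_0<0.3$. By (A.2) and Lemma 2(b),
$$\|\mathbf X(I-\hat\Pi_m)D\|\le h,\qquad\|(I-P_m)P_F\|\le h,\qquad\text{where }h=Cm^{-\alpha_2/2}a_m .$$

*Step 1: the rank.* The space $\mathbf XV_m\cap(\operatorname{ran}F)^\perp$ lies in $\mathcal L_m$ and has codimension at most $r$ in $\mathbf XV_m$. Hence $\hat\mu_{m,r+1}\le\mu_0<0.3$.

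For a unit vector $y\in\operatorname{ran}F$, we have $\|P_my\|\ge1-h$ and $\|(I-P_Y)P_my\|\le\hat\tau+h$. The min–max principle gives
$$\hat\mu_{mr}\ge1-(\hat\tau+h)^2/(1-h)^2>0.4 .$$
In particular, $\hat r=r$.

*Step 2: the canonical variates.* Let $x\in\mathbf XV_m$ be a unit vector with $P_mP_Yx=\mu x$ and $\mu>0.4$. Write $x=y+z$, with $y=P_Fx$ and $z\in\mathcal L_m$, and put $u=(I-P_m)y$. Then $P_mz=z+u$ and $\|u\|\le h$. Also,
$$(I-P_F)u=-(I-P_F)P_my\in\mathcal L_m,\qquad\|P_Fu\|\le\|P_F(I-P_m)P_F\|\le h^2 .$$
Since $\mu\|z\|^2=\langle z,\mu x\rangle=\langle z+u,P_Yx\rangle$, we obtain
$$\begin{aligned}\mu\|z\|^2&=\langle z,P_Yz\rangle+\langle z,P_Yy\rangle+\langle u,P_Yz\rangle+\langle(I-P_F)u,P_Yy\rangle+\langle P_Fu,P_Yy\rangle\\&\le\mu_0\|z\|^2+\sigma\|z\|+h\|z\|+\sigma h+h^2 .\end{aligned}$$
As $\mu-\mu_0>0.1$, it follows that $\|z\|\le C(\sigma+h)$.

Let $\hat P$ project onto $\mathbf X\hat{\mathcal D}_m$. Since $r\le C$, (F3) yields $\|\hat P-P_F\|\le C(\sigma+h)$. Because $(1-\hat\mu_{mr})^{1/2}=\|(I-P_Y)\hat P\|$, we also have
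$$\big|(1-\hat\mu_{mr})^{1/2}-\hat\tau\big|\le C(\sigma+h)\le\hat\tau/2+Ch.\tag{A.6}$$

*Step 3: the coefficient functions.* Define $D':\mathbb R^r\to\hat{\mathcal D}_m$ by $\mathbf XD'=\hat PF$. Then $\|\mathbf X(D'-\hat\Pi_mD)\|\le C(\sigma+h)$. Put $s_m=\hat\tau(m^{1+\alpha_2}/n)^{1/2}$. Lemma 2 gives $\|D'-D\|\le C(s_m+a_m)$. By (F3) and $D^*D\succeq cI$,
$$E_m:=\|\hat N_m-N\|\le C\|(I-\hat N_m)D\|\le C(s_m+a_m).$$
By (A.6) and Lemma 2(a), $s_m\le C(\hat s_m+a_m)$ and $\hat s_m\le C(s_m+a_m)$. Hence $E_m\le L_0\hat s_m+Ca_m$ for a constant $L_0\geq 1$.

*Step 4: the choice of $m$.* Since $L\ge L_0$ and $a_m$ decreases, $T(m)\le E_m+Ca_m$. For every $m\in\mathcal M$, the definitions of $T$ and $\hat m$ give
$$\|\hat N_{\hat m}-\hat N_m\|\le T(m\wedge\hat m)+L\hat s_{m\vee\hat m}\le2\{T(m)+L\hat s_m\}.$$
Therefore $E_{\hat m}\le CL(s_m+a_m)$ for every $m\in\mathcal M$.

Take the largest $m\in\mathcal M$ not exceeding $\bar m=(n/\tau_n^2)^{1/(\alpha_2+2\gamma_2)}$. Lemma 3 gives $s_m=O_p\{R_n(\delta)^{1/2}\}$. Moreover, $m\ge\min(\bar m,n/\log n)/2$, which exceeds a fixed positive power of $n$. Since $\gamma_2>1$ and $\alpha_2>1$, we get $a_m\le C\varepsilon_n$ for a small enough $c$. ∎

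**Proof of Theorem 1.** We return to the original data. Let $\delta\le1/2$, and put $\hat D=\hat N_{\hat m}D$. By Lemma 5, $\|\hat D-D\|=O_p(L\varepsilon_n)=o_p(1)$. With probability tending to one, $\hat D$ is a bijection onto $\hat{\mathcal D}_{\hat m}$. By (2.4), $\hat B=\hat U\hat D^*$ and $\tilde B=\tilde UD^*$, where
$$\hat U=\mathbf Y^*\mathbf X\hat D(\hat D^*\hat\Gamma\hat D)^{-1},\qquad\tilde U=\mathbf Y^*F(F^TF)^{-1}=U+\mathbf E^*F(F^TF)^{-1}.$$
Since $\|\mathbf X\|$ and $\|\mathbf Y\|$ are $O_p(1)$, we have $\|\hat U-\tilde U\|=O_p(L\varepsilon_n)$. Also, $\mathbb E\|\mathbf E^*F\|_2^2=r\operatorname{tr}(\Sigma)/n\le C/n$. Thus
$$\|\hat B-\tilde B\|_2=O_p(L\varepsilon_n),\qquad\|\tilde B-B\|_2=O_p(n^{-1/2}),\tag{A.7}$$
which proves the first assertion.

For $\delta>1/2$, the operator $\Delta=\hat B(V_m)^*-\hat\Pi_mB^*$ has range in $V_m$ and satisfies
$$\mathbf X\Delta=P_m\{\mathbf X(I-\hat\Pi_m)B^*+\mathbf E\}.$$
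We have $\mathbb E\|P_m\mathbf E\|_2^2\le pm\operatorname{tr}(\Sigma)/n$. Lemma 2 then gives $\|\hat B(V_m)-B\|_2^2=O_p(a_m^2+m^{1+\alpha_2}/n)=O_p(n^{-\kappa})$, as required. ∎

**Proof of Theorem 3.** Here $R_n(0)=n^{-(1+\nu)\kappa}$, so $L\varepsilon_n=o(\lambda_n)$. Let $D_j$ be the $j$th coordinate of $D$. By (A.2), $\|D_j\|_2\le C\|\beta_j\|$. The identity $\hat B_j-B_j=(\hat U-U)D_j^*+\hat U(\hat D_j-D_j)^*$ yields
$$\|\hat\beta_j-\beta_j\|\le o_p(1)\|\beta_j\|+o_p(\lambda_n),$$
which proves (a).

Thresholding changes $\hat\beta$ by at most $p^{1/2}\lambda_n=o(n^{-1/2})$, so (A.7) proves (b).

Finally, $n^{1/2}(\tilde B-B)=n^{1/2}\mathbf E^*F(F^TF)^{-1}D^*$. The operator $n^{1/2}\mathbf E^*F$ is a normalized sum of independent copies of $\epsilon\otimes D^*X$, whose $r$ columns are uncorrelated and have covariance $\Sigma$. The central limit theorem in Hilbert space, together with (b), proves (c). ∎

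### B. Proof of Theorem 2

Since $R_n(\delta)\le(\delta/n)^\kappa+n^{-(1+\nu)\kappa}$, it suffices to prove the bound separately for $(\delta/n)^\kappa$, $n^{-(1+\nu)\kappa}$ and $n^{-1}$. For the second term we hide an exact linear relation in a random direction of dimension $4n$. This is similar in spirit to the hardness result of Lundborg, Shah and Peters (2022).

*Step 1: a family of models.* Fix orthonormal bases $\{\phi_k\}$ and $\{\psi_l\}$. Let $\mathbf c$ and $\mathbf d$ be finitely supported sequences with $0<\|\mathbf c\|\le1$ and $\|\mathbf d\|=1$. Let $e$ and the entries of the sequences $\zeta$ and $\xi'$ be independent standard normal variables. Put
$$f=\mathbf c^T\zeta+(1-\|\mathbf c\|^2)^{1/2}e,\qquad\xi=f\mathbf d+(I-\mathbf d\mathbf d^T)\xi',$$
$$Y=\sum_kk^{-\alpha_1/2}\zeta_k\phi_k,\qquad X_1=\sum_ll^{-\alpha_2/2}\xi_l\psi_l .$$
Let $X_2,\ldots,X_p$ be independent copies of $X_1$, independent of $(X_1,Y)$. This Gaussian law satisfies (2.1), (C1), (C2) and (C4), with $\beta_j=0$ for $j\ge2$ and
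$$b_{1kl}=k^{-\alpha_1/2}c_k\,l^{\alpha_2/2}d_l,\qquad\delta(\mathbb P)=1-\|\mathbf c\|^2 .$$

We take $c_1=(1-\tau^2)^{1/2}$ and consider two cases.

(i) $\tau^2=\delta/2>0$, and all other entries of $\mathbf c$ vanish.

(ii) $\tau^2=n^{-\nu}$ and $(c_2,\ldots,c_{4n+1})=\tau v$, where $v$ is uniform on the unit sphere of $\mathbb R^{4n}$. The remaining entries vanish, so $\delta(\mathbb P)=0$.

In both cases $\tau^2\le1/2$ for large $n$, and $\sum_{k\ge K}k^{-\alpha_1}c_k^2\le CK^{-\alpha_1-\nu}=CK^{1-2\gamma_1}$ for all $K$.

Put $m=\lfloor(n/\tau^2)^{1/(\alpha_2+2\gamma_2)}\rfloor$ and $\theta=\tau/(10n^{1/2})$. For signs $\omega=(\omega_l)_{m<l\le2m}$, let $d_l=\theta\omega_l$ on this range, $d_1=(1-m\theta^2)^{1/2}$, and $d_l=0$ otherwise. Since $\theta^2\le m^{-\alpha_2-2\gamma_2}/100$, we have $\sum_{l\ge K}l^{\alpha_2}d_l^2\le CK^{1-2\gamma_2}$. Hence all these laws belong to $\mathcal P(\delta)$ when $C_0$ is large. Let $\mathbb Q_\omega$ be the law of the sample, averaged over $v$ in case (ii).

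*Step 2: the signal given the responses.* The law of $\mathcal Y=(Y_1,\ldots,Y_n)$ does not depend on $(\mathbf c,\mathbf d)$. Let $g$ be the conditional density of $\mathbf f=(f_1,\ldots,f_n)$ given $\mathcal Y$. It does not depend on $\mathbf d$. We claim that $g^{1/2}$ is continuously differentiable and
$$\mathbb E\|\nabla\log g(\mathbf f)\|^2\le4n/\tau^2.\tag{B.1}$$
In case (i), $g$ is Gaussian with covariance $\tau^2I$, so the claim is clear.

In case (ii), $v$ is independent of $\mathcal Y$. Let $Z$ be the $n\times4n$ matrix of the scores $\zeta_{ik}$, $2\le k\le4n+1$. Given $\mathcal Y$, the vector $\mathbf f$ is distributed as a translate of $\tau(ZZ^T)^{1/2}v'$, where $v'$ consists of the first $n$ coordinates of $v$.

The density of $v'$ is proportional to $(1-\|x\|^2)_+^{s}$, with $s=(3n-2)/2$. Its square root is continuously differentiable for $n\ge3$. Since $\|v'\|^2$ has the Beta$(n/2,s+1)$ distribution, the Fisher information matrix for location has trace
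$$4s^2\,\mathbb E\frac{\|v'\|^2}{(1-\|v'\|^2)^2}=\frac{n(4n-2)s}{s-1}\le8n^2 .$$
By symmetry this matrix is a multiple of the identity, so it is at most $8nI$. Together with $\mathbb E\operatorname{tr}(ZZ^T)^{-1}=n/(3n-1)\le1/2$, this proves (B.1).

*Step 3: neighboring hypotheses.* Let $\mathbf d$ be any unit vector in $\mathbb R^{2m}$. Given $\mathcal Y$, the $n\times2m$ matrix $(\xi_{il})$ has density
$$q_{\mathbf d}(x)=g(x\mathbf d)\,\varphi(x)/\varphi(x\mathbf d),$$
where $\varphi$ denotes a standard normal density of the appropriate dimension. The remaining predictor scores are independent of this matrix and of $\mathcal Y$, and their law is fixed.

Move $\mathbf d$ along a great circle with unit velocity $\dot{\mathbf d}$. The derivative of $\log q_{\mathbf d}(x)$ is
$$\langle\nabla\log g(x\mathbf d)+x\mathbf d,\ x\dot{\mathbf d}\rangle .$$
Under $q_{\mathbf d}$, the vector $x\dot{\mathbf d}$ is standard normal and independent of $(x\mathbf d,\mathcal Y)$. The Fisher information along the circle is therefore
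$$\mathbb E\|\nabla\log g(\mathbf f)+\mathbf f\|^2\le8n/\tau^2+2n\le9n/\tau^2 .$$

If $\omega$ and $\omega'$ differ in one sign, the corresponding vectors are joined by an arc of length at most $\pi\theta$. Integrate the derivative of $q_{\mathbf d}^{1/2}$ along this arc. The $L_2$ distance between the square roots of the two joint densities is at most
$$\tfrac12\,\pi\theta\cdot3n^{1/2}/\tau=3\pi/20<1/2.$$
This also bounds the total variation distance between $\mathbb Q_\omega$ and $\mathbb Q_{\omega'}$.

*Step 4: Assouad's argument.* Draw $\omega$ uniformly. Given any estimator $\bar\beta$, estimate $\omega_l$ by the sign of $\iint\bar\beta_1(t,s)\phi_1(t)\psi_l(s)\,ds\,dt$. By Step 3, each sign is wrong with probability at least $1/4$. Hence at least $m/8$ signs are wrong with probability at least $1/8$.

Each wrong sign contributes at least $b_{11l}^2\ge\theta^2m^{\alpha_2}/2$ to the squared error. Thus, for some $\omega$ and $v$, with probability at least $1/8$,
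$$\|\bar\beta-\beta\|^2\ge\theta^2m^{1+\alpha_2}/16\ge c(\tau^2/n)^\kappa .$$
Cases (i) and (ii) give the first two terms.

*Step 5: the parametric term.* Keep the same law for the predictors, and let $\epsilon=\sum_{k\ge2}k^{-\alpha_1/2}\zeta_k\phi_k$ be independent of them. Compare the models
$$Y=\xi_1\phi_1+\epsilon\qquad\text{and}\qquad Y=\xi_1\{\phi_1+(2^{\alpha_1}n)^{-1/2}\phi_2\}+\epsilon .$$
In both, $\xi_1=\langle\phi_1,Y\rangle$, so $\delta(\mathbb P)=0$. The response covariances differ only on $\operatorname{span}(\phi_1,\phi_2)$, by $O(n^{-1/2})$. Hence both laws lie in $\mathcal P(0)$ for large $n$.

The Kullback–Leibler divergence between the two samples is $1/2$, so their total variation distance is at most $1/2$. The coefficients are at squared distance $2^{-\alpha_1}/n$. Under one of the two laws, every estimator therefore has squared error at least $2^{-\alpha_1}/(4n)$ with probability at least $1/4$. ∎

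### C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Write $B=UD^*$ with $U$ injective and $D^*\Gamma D=I$, so that $C_Y=UU^*+\Sigma$. For $w_k>0$, let $c_k=w_k^{-1/2}U^*\phi_k$. Then $\delta(\mathbb P)=\|I-\sum_kc_kc_k^T\|$. For $t>0$, the Woodbury identity gives
$$\{I+U^*(\Sigma+t)^{-1}U\}^{-1}=I-U^*(C_Y+t)^{-1}U=\Big(I-\sum_kc_kc_k^T\Big)+\sum_k\frac{t}{w_k+t}\,c_kc_k^T .\tag{C.1}$$
Both terms on the right are positive semidefinite, and the second vanishes as $t\downarrow0$.

Hence $\delta(\mathbb P)=0$ if and only if the smallest eigenvalue of $U^*(\Sigma+t)^{-1}U$ tends to infinity. By monotonicity and compactness of the unit sphere, this is equivalent to $\langle u,(\Sigma+t)^{-1}u\rangle\to\infty$ for every nonzero $u\in\operatorname{ran}U$. That limit is infinite exactly when $u\notin\operatorname{ran}\Sigma^{1/2}$, which proves (a).

For (b), $C_Y$ is a positive finite-rank perturbation of $\Sigma$. It is therefore injective, and Weyl's inequalities give $w_k\asymp k^{-\alpha_1}$. Take $t=K^{-\alpha_1}$. Since $(\Sigma+t)^{-1}\succeq c(\Sigma_0+t)^{-1}$, condition (5.1) bounds the left side of (C.1) by $CK^{-\nu}I$.

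Thus $\delta(\mathbb P)=0$ and $\sum_{k\ge K}\|c_k\|^2\le CK^{-\nu}$. Consequently,
$$\sum_{k\ge K}\|B^*\phi_k\|^2\le\|D\|^2w_K\sum_{k\ge K}\|c_k\|^2\le CK^{-\alpha_1-\nu}=CK^{1-2\gamma_1}.$$
Finally, the left side of (5.1) is $o(K^{\alpha_1})$ by dominated convergence, so $\nu<\alpha_1$. ∎

**Proof of Proposition 2.** We drop the index $j$. Choose $m_1\in\mathcal M$ of order $n^{1/(\alpha_2+2\gamma_2)}$, and work on the event (A.3). We have
$$\hat B(V_m)=B\hat\Pi_m+n^{-1/2}\sum_{l\le m}\hat\rho_l^{-1/2}G_l\otimes\hat\psi_l ,$$
where, given the predictors, the $G_l=(n/\hat\rho_l)^{1/2}\mathbf E^*\mathbf X\hat\psi_l$ are independent centered Gaussian elements with covariance $\Sigma$.

For $m\ge m_1$ and any $k\geq 1$,
$$\|\check B_{km}-B\|_2^2\ge\|\hat\Pi_m(\check B_{km}-B)^*\hat\phi_1\|^2\ge\frac{cm_1^{\alpha_2}}{n}\sum_{m_1/2<l\le m_1}\langle\hat\phi_1,G_l\rangle^2 .$$
The empirical covariance of these $G_l$ converges in probability to $\Sigma$ in norm. The distance from $\hat\phi_1$ to the leading eigenspace of $C_Y$ tends to zero in probability, and $\Sigma$ is positive definite on that finite-dimensional space. With probability tending to one, the right side is therefore at least $cm_1^{1+\alpha_2}/n\asymp n^{-\kappa}$.

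For $m\le m_1$, we have $\|\check B_{km}-B\|_2\ge\|(I-\hat\Pi)B^*\|_2$, where $\hat\Pi=\hat\Pi_{m_1}$. Let $\Pi'$ project onto the closed span of $\{\psi_l:l>C_1m_1\}$, with the constant $C_1\geq 1$ so large that $\|\Gamma\Pi'\|\le\hat\rho_{m_1}/2$. By (A.3),
$$\hat\rho_{m_1}\|\hat\Pi\Pi'\|\le\|\hat\Pi\hat\Gamma\Pi'\|\le\tfrac12\hat\rho_{m_1}\|\hat\Pi\Pi'\|+C\eta_{m_1}m_1^{-\alpha_2/2}.$$
Hence $\|\hat\Pi\Pi'\|\le C(m_1^{1+\alpha_2}/n)^{1/2}\to0$. With $\Pi$ as in the proof of Lemma 2 for $m=m_1$, we have $\Pi'\Pi=0$, and so
$$\Pi'\hat\Pi B^*=-\Pi'(I-\hat\Pi)\Pi B^*+\Pi'\hat\Pi(I-\Pi)B^* .$$
By (A.4) and (C3), both terms are $o(m_1^{1/2-\gamma_2})$ in Hilbert–Schmidt norm. Therefore
$$\|(I-\hat\Pi)B^*\|_2\ge\|\Pi'B^*\|_2-\|\Pi'\hat\Pi B^*\|_2\ge cm_1^{1/2-\gamma_2}\asymp n^{-\kappa/2}.\qquad∎$$
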